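# On the growth of the parameters of shallow neural networks with analytic activation

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Mhaskar, networks with one hidden layer of $n$ neurons and any smooth non-polynomial activation approximate functions of regularity $r$ on $[-1,1]^d$ at the rate $n^{-r/d}$. Holler and Morina showed that the parameters in Mhaskar's construction can grow exponentially, without excluding better choices of the parameters. We show that no growth bound, however large, can be added to the theorem. For every prescribed bound there is an entire activation, uniformly close to the logistic or the Gaussian function, for which networks obeying the bound miss the rate for every $r$ and $d$. The best exponent that can be guaranteed in $L^2$ is exactly $\min\{r/(d+1),1/2\}$. A counterexample also exists among strictly increasing activations. For the logistic and the Gaussian function themselves, the necessary and sufficient growth is $n^{1/d}/\log n$ and $n^{1/d}/\sqrt{\log n}$, respectively.

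## 1 Introduction

Approximation rates for neural networks are usually stated in terms of the number of neurons. To use such a rate in the error analysis of a training method, or to store the networks with finitely many bits, one also has to know how large their parameters are. Holler and Morina [HM] studied this question for deep and for shallow networks. For deep ReLU networks they obtained polynomial growth, and bounded parameters are now known to suffice there [OSB, Na]. The present work concerns the shallow case.

Mhaskar [Mh] proved that one hidden layer of $n$ neurons gives the error $O(n^{-r/d})$ for functions of Sobolev regularity $r$ on $[-1,1]^d$, whenever the activation is smooth and not a polynomial. In [HM, Appendix A] his construction is applied, with the logistic and the Gaussian activation, to the Lipschitz function

$$f_*(t)=\pi^2/4-\arccos(t/2)^2\quad(0\le t\le1),\qquad f_*(t)=0\quad(-1\le t<0),$$

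and its parameters are shown to grow at least exponentially. As Holler and Morina stress, this concerns a single choice of the parameters. A *counterexample* in their sense has to exclude every choice with the same width and error.

We determine how far their negative result can be strengthened. For the two activations they consider, no counterexample exists in $W^{r,\infty}$. After an arbitrarily small perturbation of either activation one does exist, and exponential growth can be replaced by any growth.

**Theorem** (Simplification of Theorem 3 and Proposition 4). *Let $(\Gamma_n)$ be any sequence in $[1,\infty)$ and write $\gamma=\min\{r/(d+1),1/2\}$. Arbitrarily close to the logistic function in the supremum norm on $\mathbb R$, and likewise to the Gaussian, there is an entire activation $\phi$ with the following property. For all $d,r\in\mathbb N$ there is $f\in C^r([-1,1]^d)$ such that, for infinitely many $n$, every network $g$ with activation $\phi$, $n$ neurons and parameters bounded by $\Gamma_n$ satisfies*

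$$\|f-g\|_{L^2}\ge n^{-\gamma}(\log n)^{-3}.$$

*For $d=r=1$ the same holds for $f_*$. Conversely, every non-constant continuous activation with finite limits at $\pm\infty$ gives the error $O(n^{-\gamma}\log n)$ with parameters of size $O(n)$.*

Since $\gamma<r/d$, Mhaskar's rate is lost for every $r$ and $d$, although his theorem applies to $\phi$. The converse shows that polynomially bounded parameters always give some polynomial rate. The lower bound must therefore use the width and the size of the parameters together.

The idea is to make the activation a polynomial on a long interval and to add a small, rapid oscillation outside it. Neurons that stay inside the interval produce polynomials of fixed degree. All other neurons produce oscillations, which do not cancel unless the neurons essentially coincide. A small error then forces small outer weights. The main difficulty is that a neuron with a tiny inner weight can magnify the oscillation and use it as a new activation. We prevent this by spreading the oscillation over so many scales that each single scale is negligible. A category argument finally yields an entire activation.

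**Scope of the paper.** Section 2 relates the results to earlier work. Section 3 contains the main theorem and its converse. Appendix A determines the exact growth for the logistic and the Gaussian activation, and Appendix B treats increasing activations.

## 2 Comparison to existing literature

Table 1 lists statements about the parameters of shallow networks that attain Mhaskar's rate.

| Result | Activation | Growth of parameters | Networks covered |
|---|---|---|---|
| [Mh] | smooth, not a polynomial | no bound | one construction |
| [HM], $d=r=1$ | logistic, Gaussian | at least exponential | Mhaskar's construction |
| Theorem 3 | entire, bounded | exceeds a prescribed $\Gamma_n$ infinitely often | all |
| Theorem 9, $r>2d$ | entire, bounded, increasing | exceeds a prescribed $\Gamma_n$ infinitely often | all |
| Theorem 8 | logistic | exactly of order $n^{1/d}/\log n$ | all |
| Theorem 8 | Gaussian | exactly of order $n^{1/d}/\sqrt{\log n}$ | all |

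*Table 1: Growth of the parameters at width $O(n)$ and error $O(n^{-r/d})$.*

The closest earlier result is the one in [HM]. Entropy arguments such as those of Petrova and Wojtaszczyk [PW] cover all networks with a given parameter bound. They show that the exponent $r/d$ cannot be exceeded with moderate parameters, but they do not obstruct its attainment. Goebbels [Go] proves sharpness of rates by constructing bad targets for a fixed activation. Maiorov and Pinkus [MP] construct an analytic sigmoid with exceptionally good approximation properties when the parameters are unrestricted. We are not aware of an earlier bounded analytic activation for which Mhaskar's rate is shown to be incompatible even with polynomial growth.

On the positive side, Fu and Wang [FW] obtain optimal Sobolev rates for classes of activation profiles that include the Gaussian. Bi and Deng [BD] do so for localized activations, with a polynomial bound on the outer weights. We therefore do not claim as new that polynomial growth suffices for standard activations. The upper bound in Theorem 8 uses a sampling and aliasing argument of the kind found in [FW]. Its lower bound compares networks with polynomials, as does Attali [At]. What Theorem 8 adds is the exact order.

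Proposition 4 is assembled from known tools: Maurey's sampling argument [Ba], the averaging of a general activation (compare [SX]), and the Radon transform computation of [MSX]. Its role is to show that Theorem 3 is sharp. The bounded product in (4) below goes back to Salem and Zygmund [SZ].

## 3 Growth of parameters of approximating shallow networks

Let $d,r\in\mathbb N$ and $\Omega=[-1,1]^d$. We write $\|\cdot\|_q$ and $\operatorname{dist}_q$ for the norm and the distance in $L^q(\Omega)$, with the measure of $\Omega$ normalized to one. The polynomials of total degree at most $D$ are denoted by $\Pi_D$.

**Definition 1.** A network of width $n$ with activation $\phi$ is a function

$$g(x)=c_0+\sum_{j=1}^n c_j\,\phi(w_j\cdot x+b_j).$$

The largest modulus of the $c_j$, the $b_j$ and the entries of the $w_j$ is denoted by $\|\theta_g\|_\infty$. We put

$$E_q(f,\phi;n,B)=\inf\{\|f-g\|_q:\ g\text{ has width } n,\ \|\theta_g\|_\infty\le B\}.$$

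For continuous $\phi$ and finite $B$ the infimum is attained, and

$$|E_q(f,\phi;n,B)-E_q(f,\tilde\phi;n,B)|\le nB\sup_{\mathbb R}|\phi-\tilde\phi|.\tag{1}$$

**Theorem 2** ([Mh, Theorem 2.1]). *Let $\phi$ be infinitely differentiable near a point at which none of $\phi,\phi',\phi'',\dots$ vanishes. Then $E_q(f,\phi;n,\infty)=O(n^{-r/d})$ for $1\le q\le\infty$ and $f\in W^{r,q}(\Omega)$.*

Let $\mathcal S$ be the space of continuous functions $\mathbb R\to\mathbb R$ with finite limits at $\pm\infty$. Let $\mathcal A\subset\mathcal S$ consist of those that extend to entire functions. We equip $\mathcal A$ with uniform convergence on $\mathbb R$ together with locally uniform convergence on $\mathbb C$, which makes it a Fréchet space. A property is *generic* if it holds on a countable intersection of dense open sets.

Theorem 2 applies to every non-constant $\phi\in\mathcal A$. Indeed, such a function is not a polynomial, so its derivatives have only countably many zeros altogether.

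Our targets are the functions

$$f_{d,r}(x)=\sum_{l\ge1}2^{-lr}\,l^{-2}\cos(2^l|x|^2),$$

which belong to $C^r(\Omega)$ by termwise differentiation.

**Theorem 3.** *Let $(\Gamma_n)$ be any sequence in $[1,\infty)$. Assume that either*

*(a) $f\in L^2(\Omega)$ is not a polynomial and $\gamma=1/2$, or*

*(b) $f=f_{d,r}$ and $\gamma=\min\{r/(d+1),1/2\}$.*

*Then a generic $\phi\in\mathcal A$ satisfies*

$$E_2(f,\phi;n,\Gamma_n)>n^{-\gamma}(\log n)^{-3}\quad\text{for infinitely many } n.\tag{2}$$

**Proposition 4.** *Let $\phi\in\mathcal S$ be non-constant, $f\in W^{r,\infty}(\Omega)$ and $\gamma=\min\{r/(d+1),1/2\}$. Then there is $C$ with $E_2(f,\phi;n,Cn)\le Cn^{-\gamma}\log n$ for all $n\ge2$.*

Convolution with Gaussians shows that $\mathcal A$ is uniformly dense in $\mathcal S$. By Baire's theorem, every uniform neighborhood of the logistic or the Gaussian function thus contains a single $\phi\in\mathcal A$ satisfying (2) for $f_*$ and for all $f_{d,r}$. This gives the theorem of the introduction.

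It also gives a counterexample in the sense of [HM] for this activation. Take $(\Gamma_n)$ nondecreasing and $2\le q\le\infty$. Let $g_m$ be any networks of width at most $Cm$, where $C\ge1$, with $\|f-g_m\|_q=O(m^{-r/d})$. For every large $n$ satisfying (2), the index $m=\lfloor n/C\rfloor$ then has $\|\theta_{g_m}\|_\infty>\Gamma_n\ge\Gamma_m$.

The proofs are divided into four steps, one for each subsection.

1. Oscillating perturbations of a truncated polynomial force small outer weights.
2. Small outer weights are incompatible with a small error.
3. The resulting bound passes to a generic entire activation.
4. Sampling from an integral representation gives the matching upper bound.

### 3.1 Estimating the outer weights

Fix $R\ge1$, $\eta\in(0,1)$ and a real univariate polynomial $p$ of degree at most $D$. Let $\psi\in\mathcal S$ be equal to $p$ on $[-R-2,R+2]$ and constant on each of the two remaining half-lines. We call $\nu\in\mathcal S$ *admissible* if $|\nu|\le\eta$ everywhere and $\nu=0$ on $[-R,R]$.

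**Lemma 5.** *Let $f\in L^2(\Omega)$, $n\in\mathbb N$, $1\le B<\infty$ and $\epsilon>0$. Suppose that $E_2(f,\psi+\nu;n,B)\le\epsilon$ for every admissible $\nu$. Then there are $P\in\Pi_D$, affine functions $\ell_j$ and real numbers $c_j$ with*

$$\Big\|f-P-\sum_{j=1}^n c_j\,\psi\circ\ell_j\Big\|_2\le2\epsilon,\qquad \sum_{j=1}^n|c_j|\le C_0\sqrt n\,\epsilon,\tag{3}$$

*where $C_0=6(2R+4)^{d/2}/\eta$.*

The essential point is that $C_0$ does not depend on $B$.

*Proof.* **The perturbation.** Choose a continuous, compactly supported $\chi:\mathbb R\to[0,1]$ that vanishes on $[-R,R]$ and equals one for $R+1\le|t|\le(d+1)B$. Fix an integer $K\ge2n^2$ with $nB/\sqrt K\le\epsilon$. For $\Lambda>1$ put $\lambda_k=\Lambda^{3^k}$ and

$$\nu_\Lambda(t)=\frac\eta2\,\chi(t)\,\operatorname{Im}\prod_{k=1}^K\Big(1+\frac{i}{\sqrt K}\cos\big(\lambda_k(t+B+1)^2\big)\Big).\tag{4}$$

Every partial product has modulus at most $(1+1/K)^{K/2}<2$, so $\nu_\Lambda$ is admissible. Expanding the product gives

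$$\nu_\Lambda(t)=\chi(t)\sum_{s\in\{-1,0,1\}^K}a_s\,e^{i\mu_s(t+B+1)^2},\qquad \mu_s=\sum_k s_k\lambda_k .$$

The coefficients $a_s$ do not depend on $\Lambda$, and $a_{e_k}=\eta/(4\sqrt K)$ for the unit vectors $e_k$.

For each $\Lambda$ choose a network $g_\Lambda$ with activation $\psi+\nu_\Lambda$, parameters $c_j,w_j,b_j$ bounded by $B$, and $\|f-g_\Lambda\|_2\le\epsilon$. We let $\Lambda\to\infty$ and pass to subsequences finitely many times. Implied constants in this proof may depend on everything except $\Lambda$.

We may assume that the parameters converge to $\bar c_j,\bar w_j,\bar b_j$. Put

$$\ell_j(x)=\bar w_j\cdot x+\bar b_j,\qquad \beta_j=b_j+B+1\in[1,2B+1],\qquad \Phi_{s,j}(x)=\mu_s(w_j\cdot x+\beta_j)^2 .$$

Uniformly on $\Omega$,

$$g_\Lambda=\bar c_0+\sum_j\bar c_j\,\psi(\ell_j)+\sum_{s,j}\bar c_j\,a_s\,\chi(\ell_j)\,e^{i\Phi_{s,j}}+o(1).\tag{5}$$

**Slow and fast terms.** For a real polynomial $\Phi$ of degree at most two, let $[\Phi]$ be the largest modulus of its coefficients other than the constant one. We may assume that each of the quantities $\lambda_k|w_j|$, $[\Phi_{s,j}]$ and $[\Phi_{s,j}-\Phi_{s',j'}]$ is bounded or tends to infinity. Call $(s,j)$ *slow* if $[\Phi_{s,j}]$ is bounded, and *fast* otherwise. For slow pairs we may assume that $e^{i\Phi_{s,j}}$ converges uniformly.

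Let $k(j)$ be the largest $k$ for which $\lambda_k|w_j|$ is bounded, with $k(j)=0$ if there is none. Since $[\Phi_{s,j}]\asymp|\mu_s||w_j|$, the pair $(s,j)$ is slow exactly when $s$ is supported in $\{1,\dots,k(j)\}$. The slow terms of neuron $j$ therefore add up to

$$\frac\eta2\,\bar c_j\,\chi(\ell_j)\,\operatorname{Im}\prod_{k\le k(j)}\Big(1+\frac i{\sqrt K}\cos\Phi_{e_k,j}\Big).$$

This vanishes if $k(j)=0$. Otherwise $\bar w_j=0$, so $\chi(\ell_j)$ is constant. The factors with $k<k(j)$ converge to constants because $\lambda_k|w_j|\to0$, and the last factor differs from one by at most $K^{-1/2}$. Hence the limit of the slow terms of neuron $j$ is within $B/\sqrt K$ of a constant.

Let $\bar g$ be the limit of the right side of (5) without the fast terms. By the choice of $K$,

$$\Big\|\bar g-\mathrm{const}-\sum_{j:\,\bar w_j\ne0}\bar c_j\,\psi(\ell_j)\Big\|_\infty\le\epsilon.\tag{6}$$

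Call two fast pairs equivalent if $[\Phi_{s,j}-\Phi_{s',j'}]$ is bounded. For an equivalence class $\mathcal C$, let $F_{\mathcal C}$ be the sum of its terms in (5).

If $[\Phi]\to\infty$, then $\int_\Omega ue^{i\Phi}\to0$ for every $u\in L^1(\Omega)$. To see this, pass to a subsequence along which $\nabla\Phi/[\Phi]$ converges to a nonzero affine map. Its zero set is a closed null set. For smooth $u$ supported in the interior of $\Omega$ away from this set, integrate by parts. Such $u$ are dense in $L^1(\Omega)$.

Consequently the $F_{\mathcal C}$ are asymptotically orthogonal to each other and to $f-\bar g$, and

$$\|f-\bar g\|_2^2+\sum_{\mathcal C}\|F_{\mathcal C}\|_2^2\le\epsilon^2+o(1).\tag{7}$$

**Scales without cancellation.** Put $z_j=(w_j,\beta_j)$. We may assume that the limits

$$\tau_{jj'}=\lim\frac{\log(1/|z_j-z_{j'}|)}{\log\Lambda}\in[0,\infty]$$

exist, where $\log(1/0)=\infty$. Call $k\in\{1,\dots,K\}$ *regular* if no $\tau_{jj'}$ lies in $[2\cdot3^{k-1},3^k]$. These intervals are disjoint, so at least $K-n^2\ge K/2$ indices are regular.

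Let $k$ be regular and $\bar w_j\ne0$. We claim that the class of the fast pair $(e_k,j)$ is

$$\{(e_k,j'):\ \tau_{jj'}>3^k\}.\tag{8}$$

If $\tau_{jj'}>3^k$, then $\Phi_{e_k,j}-\Phi_{e_k,j'}\to0$ uniformly, so the pairs in (8) belong to the class.

Conversely, let $(s,j')$ belong to the class and put $\varrho=\mu_s/\lambda_k$. Comparing the traces of the quadratic parts, and comparing the linear parts, we get

$$\varrho|w_{j'}|^2=|w_j|^2+O(\lambda_k^{-1}),\qquad \varrho\beta_{j'}w_{j'}=\beta_jw_j+O(\lambda_k^{-1}).$$

In particular $\varrho>0$ eventually. A point $(w,\beta)$ with $w\ne0$ and $\beta>0$ is a smooth function of $(|w|^2,\beta w)$. Since $\bar w_j\neq0$, it follows that

$$\sqrt\varrho\,z_{j'}=z_j+O(\lambda_k^{-1}).\tag{9}$$

The last coordinate of (9) gives $\varrho\asymp1$. Thus the last nonzero entry of $s$ is $s_k=1$, and $\varrho=1+O(\lambda_k^{-2/3})$. By (9) we obtain $\tau_{jj'}\ge2\cdot3^{k-1}$, and regularity gives $\tau_{jj'}>3^k$. Inserting this into (9) yields $\varrho=1+O(\lambda_k^{-1})$. So $\mu_s-\lambda_k$ is bounded, which forces $s=e_k$. This proves the claim.

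**Conclusion.** For regular $k$, the relation $\tau_{jj'}>3^k$ divides the neurons with $\bar w_j\ne0$ into groups $G$. The members of a group have the same $\ell_j$, which we call $\ell_G$. Put $c_G=\sum_{j\in G}\bar c_j$. The phases in the class (8) agree up to $o(1)$, so for this class

$$\|F_{\mathcal C}\|_2^2\to\frac{\eta^2}{16K}\,c_G^2\,\|\chi(\ell_G)\|_2^2 .$$

Summing over the regular indices in (7), we find one of them for which

$$\sum_G c_G^2\,\|\chi(\ell_G)\|_2^2\le32\,\epsilon^2/\eta^2.\tag{10}$$

If $|\ell_G|\le R+2$ on $\Omega$, then $\psi(\ell_G)\in\Pi_D$, and we put this term into $P$. Otherwise let $x^*\in\Omega$ maximize $|\ell_G|$, and let $h=1/(2R+4)$. On the cube $x^*+h(\Omega-x^*)\subset\Omega$ we have

$$|\ell_G|\ge(1-2h)|\ell_G(x^*)|\ge R+1.$$

Also $|\ell_G|\le(d+1)B$, so $\|\chi(\ell_G)\|_2^2\ge h^d$. By (10) and the Cauchy–Schwarz inequality, the groups of this second kind satisfy $\sum|c_G|\le C_0\sqrt n\,\epsilon$. Together with (6) and (7) this proves (3). ∎

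### 3.2 Estimating the error under small outer weights

**Lemma 6.** *Let $f$ and $\gamma$ be as in Theorem 3 and put $\epsilon_n=n^{-\gamma}(\log n)^{-3}$. For all $R,\eta,p$ and all sufficiently large $n$, the estimates (3) cannot hold with $\epsilon=\epsilon_n$.*

*Proof.* Implied constants are independent of $n$ and $m$. In case (a), the estimates (3) would give

$$\operatorname{dist}_2(f,\Pi_D)\lesssim\sqrt n\,\epsilon_n\to0,$$

which is impossible.

For case (b), fix a smooth $\vartheta$ with $\int\vartheta=1$, compactly supported in the interior of $\Omega$ and away from the origin. Put $u_m(x)=\vartheta(x)e^{-im|x|^2}$ with $m=2^l$. The phase $|x|^2$ has no critical point on the support of $\vartheta$. Repeated integration by parts therefore gives, for every $N$ and all $P\in\Pi_D$,

$$\int f u_m=\tfrac12m^{-r}l^{-2}+O(m^{-N}),\qquad \Big|\int Pu_m\Big|\lesssim m^{-N}\|P\|_2.\tag{11}$$

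For the first estimate, note that all frequencies $\pm2^{l'}-m$ but one have modulus at least $m/2$. In particular $f$ is not a polynomial. By case (a) we may thus assume $\gamma=r/(d+1)$.

Next we show that, uniformly over all half-spaces $H$,

$$\Big|\int_Hu_m\Big|\lesssim m^{-(d+1)/2}.\tag{12}$$

With $X(x)=\vartheta(x)\,x/(2|x|^2)$ and the outer normal $\mathbf n$, the divergence theorem gives

$$im\int_Hu_m=\int_H(\operatorname{div}X)\,e^{-im|x|^2}-\int_{\partial H}(X\cdot\mathbf n)\,e^{-im|x|^2}.$$

In suitable orthonormal coordinates $y$ on $\partial H$ we have $|x|^2=\mathrm{const}+|y|^2$. The Fresnel estimate

$$\Big|\int_{\mathbb R^{d-1}}v(y)e^{-im|y|^2}dy\Big|\lesssim m^{-(d-1)/2}\|\hat v\|_{L^1}$$

bounds the boundary term by $O(m^{-(d-1)/2})$, uniformly in $H$. For $d=1$ this bound is trivial. The other term has the original form, with $\operatorname{div}X$ in place of $\vartheta$. Applying this step $d$ times proves (12).

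For affine $\ell$ we have $\psi\circ\ell=\psi(-\infty)+\int\psi'(t)\,1_{\{\ell>t\}}\,dt$, with $\psi'\in L^1(\mathbb R)$. Hence (12) gives $|\int(\psi\circ\ell)\,u_m|\lesssim m^{-(d+1)/2}$.

Now assume (3), and choose $m=2^l\asymp n^{1/(d+1)}$. Then $\|P\|_2\lesssim\sqrt n$. Testing (3) against $u_m$ and using (11) with $N$ large, we obtain

$$m^{-r}(\log m)^{-2}\lesssim\epsilon_n+m^{-(d+1)/2}\sqrt n\,\epsilon_n+m^{-r-1}\lesssim m^{-r}(\log m)^{-3}.$$

This fails for large $n$. ∎

### 3.3 Passing to an entire activation

Let $\mathcal A^+$ be the closed subset of nondecreasing functions in $\mathcal A$. It is needed in Appendix B.

**Lemma 7.** *Fix $q$, $f\in L^q(\Omega)$ and sequences $(\Gamma_n)$, $(\epsilon_n)$. Suppose that for all $R,\eta,p$ and all sufficiently large $n$ there is an admissible $\nu$ with $E_q(f,\psi+\nu;n,\Gamma_n)>\epsilon_n$. Then a generic $\phi\in\mathcal A$ satisfies $E_q(f,\phi;n,\Gamma_n)>\epsilon_n$ for infinitely many $n$. If $\nu$ can always be chosen nondecreasing, the same holds for a generic $\phi\in\mathcal A^+$.*

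*Proof.* By (1), the sets

$$U_N=\bigcup_{n\ge N}\{\phi:\ E_q(f,\phi;n,\Gamma_n)>\epsilon_n\}$$

are open. It suffices to show that they are dense.

Let $\phi\in\mathcal A$ and $\eta\in(0,1)$. Let $R$ be so large that $\phi$ varies by at most $\eta$ on each of $(-\infty,-R]$ and $[R,\infty)$. Take for $p$ a Taylor polynomial of $\phi(z)+\eta z/(2R+4)$. If its degree is large, then $|p-\phi|\le\eta$ on the disc $|z|\le R+2$. If moreover $\phi\in\mathcal A^+$, we can also arrange $p'>0$ on $[-R-2,R+2]$.

Choose $n\ge N$ and $\nu$ as in the hypothesis, and put $\varphi=\psi+\nu$. Then $|\varphi-\phi|\le3\eta$ on $\mathbb R$, and $\varphi=p$ on $[-R,R]$. The functions

$$\varphi_a(z)=\sqrt{a/\pi}\int_{\mathbb R}\varphi(t)\,e^{-a(z-t)^2}dt$$

belong to $\mathcal A$, and to $\mathcal A^+$ if $\varphi$ is nondecreasing. They converge to $\varphi$ uniformly on $\mathbb R$ as $a\to\infty$. Thus $\varphi_a\in U_N$ for large $a$.

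On the disc $|z|\le R/3$, split $\varphi=p+(\varphi-p)$. The transform of $p$ is a polynomial whose coefficients converge to those of $p$. The transform of $\varphi-p$ tends to zero uniformly, since $|e^{-a(z-t)^2}|\le e^{-at^2/3}$ for $|t|\ge R$.

For large $a$ we therefore have $|\varphi_a-\phi|\le4\eta$ on $\mathbb R$ and on this disc. As $\eta$ is arbitrarily small and $R$ arbitrarily large, density follows. ∎

*Proof of Theorem 3.* Lemma 5 with $B=\Gamma_n$ and Lemma 6 verify the hypothesis of Lemma 7 for $q=2$ and $\epsilon_n=n^{-\gamma}(\log n)^{-3}$. ∎

### 3.4 Optimality of the exponent

Extend $f\in W^{r,\infty}(\Omega)$ to a compactly supported element of $W^{r,\infty}(\mathbb R^d)$. Let $\zeta$ be smooth, even, supported in $[-1,1]$ and equal to one near zero. Define $f_m$ by $\hat f_m(\xi)=\zeta(|\xi|/m)\hat f(\xi)$. The corresponding kernel has vanishing moments, so $\|f-f_m\|_\infty\lesssim m^{-r}$. In polar coordinates,

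$$f_m(x)=\int_{S^{d-1}}F_v(v\cdot x)\,dv,\qquad F_v(t)=C_d\int_{\mathbb R}\zeta(\rho/m)\,\hat f(\rho v)\,|\rho|^{d-1}e^{i\rho t}\,d\rho,\tag{13}$$

where $dv$ is the uniform probability measure and the $F_v$ are real.

*Proof of Proposition 4.* Take $m=n^{1/(d+1)}$. By Plancherel's theorem,

$$\int\|F_v'\|_{L^2(\mathbb R)}^2\,dv\lesssim\int_{|\xi|\le m}|\hat f(\xi)|^2|\xi|^{d+1}d\xi\lesssim m^{\max\{d+1-2r,\,0\}}=n^{1-2\gamma}.$$

On $\Omega$ we can therefore write

$$f_m(x)=c_0+\frac12\int\!\!\int_{-\sqrt d}^{\sqrt d}F_v'(y)\,\operatorname{sgn}(v\cdot x-y)\,dy\,dv,\tag{14}$$

where $|c_0|$ and the total mass of the integral are $O(M)$ with $M=n^{1/2-\gamma}$.

We next express the sign function through $\phi$. Choose $\omega\in C_c^\infty(\mathbb R)$ with $U=\phi*\omega'\not\equiv0$. Then $U$ is smooth and vanishes at $\pm\infty$. After translating $\omega$ and changing its sign, we may assume $U(0)=\max U>0$. The even function $V(t)=2U(0)-U(t)-U(-t)$ is nonnegative, not identically zero, and $O(\min\{t^2,1\})$. Thus $I=\int_0^\infty V(t)t^{-2}dt\in(0,\infty)$. Substitution and integration by parts give

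$$S_n(t):=\frac1I\int_{1/n}^nV'(at)\,\frac{da}a=\operatorname{sgn}t+O\Big(\frac{|t|}n+\min\Big\{1,\frac1{n|t|}\Big\}\Big).$$

Replacing $\operatorname{sgn}$ by $S_n$ in (14) hence causes an $L^2$ error $O(Mn^{-1/2})$.

Since $U'=\phi*\omega''$, the resulting function is $c_0$ plus an integral of neurons with parameters $O(n)$, against a signed measure of mass $M'\lesssim M\log n$. Draw $n$ neurons independently from the normalized absolute value of this measure, and give them the outer weights $\pm M'/n$ according to its sign. The expected squared $L^2$ error is at most $(M'\sup|\phi|)^2/n$. Some choice therefore has total error

$$O(m^{-r}+Mn^{-1/2}\log n)=O(n^{-\gamma}\log n),$$

and all its parameters are $O(n)$. ∎

## 4 Conclusions

The hypotheses of Mhaskar's theorem give no control over the parameters, even if the activation is also required to be entire and bounded. Among such activations, linear growth guarantees the exponent $\min\{r/(d+1),1/2\}$ in $L^2$, and no prescribed growth guarantees a larger one. For the logistic and the Gaussian function, in contrast, the exponential growth found in [HM] is caused by the construction alone.

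Our counterexamples depend on the prescribed growth and are obtained by a category argument. Their lower bounds hold along a subsequence of widths, and we make no claim for all large $n$. We also leave open the case $1\le q<2$ and the optimal exponent for increasing activations.

## Appendix A. Case study of the logistic and the Gaussian activation

**Theorem 8.** *Let $\phi(t)=(1+e^{-t})^{-1}$ and $\alpha=1$, or $\phi(t)=e^{-t^2}$ and $\alpha=1/2$. Put $B_n=n^{1/d}(\log n)^{-\alpha}$.*

*(i) For every $f\in W^{r,\infty}(\Omega)$ there is $C$ with $E_\infty(f,\phi;n,CB_n)\le Cn^{-r/d}$ for all $n\ge2$.*

*(ii) Let $f(x)=\max\{x_1,0\}^r$, or let $d=r=1$ and $f=f_*$. Then all networks $g_n$ of width $O(n)$ with $\|f-g_n\|_\infty=O(n^{-r/d})$ satisfy $\|\theta_{g_n}\|_\infty\gtrsim B_n$ for large $n$.*

*Proof.* (i) Let $m$ be large. Insert the definition of $\hat f$ in (13) and truncate the exponential series. This shows that, uniformly for $x\in\Omega$, the function $v\mapsto F_v(v\cdot x)$ is within $O(m^de^{-m})$ of a polynomial of degree $O(m)$.

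By [BRV], for every $k$ there are $Q\asymp k^{d-1}$ points of $S^{d-1}$ whose average integrates all polynomials of degree at most $k$ exactly. For $d=1$ take the points $\pm1$. Hence, with $Q\asymp m^{d-1}$ directions $v$,

$$f(x)=\frac1Q\sum_vF_v(v\cdot x)+O(m^{-r}).$$

Since $|\hat f(\xi)|\lesssim(1+|\xi|)^{-1}$, each $F_v/Q$ is an integral of exponentials $e^{i\rho t}$, $|\rho|\le m$, of total mass $O(\log m)$. It remains to approximate these exponentials for $|t|\le\sqrt d$.

Put $u=(\log m)^\alpha/10$, $A=m/u$, $N=r+d+16$ and $h=1/(Nu)$. Let $\kappa=\phi$ in the Gaussian case and $\kappa(t)=\phi(t+1/u)-\phi(t-1/u)$ in the logistic case. Then, respectively,

$$\hat\kappa(\xi)=\sqrt\pi\,e^{-\xi^2/4},\qquad \hat\kappa(\xi)=\frac{2\pi\sin(\xi/u)}{\sinh(\pi\xi)}.$$

In both cases, for $|\xi|\le u$,

$$\hat\kappa(\xi)\gtrsim m^{-1/2},\qquad\sum_{l\ne0}|\hat\kappa(\xi+2\pi l/h)|\lesssim m^{-N}.$$

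Take $\xi=\rho/A$. Poisson summation gives

$$\frac h{\hat\kappa(\xi)}\sum_{k\in\mathbb Z}e^{i\xi kh}\,\kappa(At-kh)=e^{i\rho t}+O(m^{1/2-N}).$$

The terms with $|kh|>(\sqrt d+1)A$ contribute $O(m^{1/2}e^{-A})$. The others involve $O(m)$ neurons that do not depend on $\rho$. Their inner weights and biases are $O(A)$, and their coefficients are $O(m^{1/2})$.

Integrate over $\rho$, sum over $v$ and take real parts. This gives a network with $O(m^d)$ neurons, error $O(m^{-r})$ and outer weights $O(m^{1/2}\log m)=O(A)$. Choosing $m$ as a small multiple of $n^{1/d}$ proves (i).

(ii) The classical bound $\operatorname{dist}_\infty(\max\{t,0\}^r,\Pi_k)\gtrsim k^{-r}$ goes back to Bernstein [Ti]. Since $f_*-\frac\pi2\max\{t,0\}\in W^{2,\infty}$, Jackson's theorem extends it to $f_*$ with $r=1$. Thus $\operatorname{dist}_\infty(f,\Pi_k)\gtrsim k^{-r}$ in both cases.

We also use Bernstein's ellipse theorem [Ti] in the following form. A function that is analytic and bounded by $M$ for $|\operatorname{Im}t|\le y$, where $y\le1$, is within $2My^{-1}(1+y)^{-k}$ of $\Pi_k$ on $[-1,1]$.

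Put $B=\max\{1,\|\theta_{g_n}\|_\infty\}$. We may assume $B\le n$. Each neuron has the form $\phi(dBt+b)$, where $t\in[-1,1]$ is a linear function of $x$. Let

$$y=\min\{1,(\log n)^{1-\alpha}/(dB)\}.$$

The logistic function is analytic and bounded by one for $|\operatorname{Im}z|\le\pi/2$, and $|e^{-z^2}|\le e^{(\operatorname{Im}z)^2}$. So each neuron is bounded by $n$ for $|\operatorname{Im}t|\le y$. With $k=\lceil Cy^{-1}\log n\rceil$ and $C$ large, we get $\operatorname{dist}_\infty(g_n,\Pi_k)\le n^{-r}$. Therefore $k^{-r}\lesssim n^{-r/d}$, and

$$n^{1/d}\lesssim k\lesssim B(\log n)^\alpha+\log n .$$

This proves (ii). ∎

## Appendix B. Growth of parameters for increasing activations

Every non-constant member of $\mathcal A^+$ is strictly increasing, and $\mathcal A^+$ contains functions arbitrarily close to the logistic function.

**Theorem 9.** *Let $(\Gamma_n)$ be any sequence in $[1,\infty)$, and let $f\in C(\Omega)$ not be a polynomial. Then a generic $\phi\in\mathcal A^+$ satisfies*

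$$E_\infty(f,\phi;n,\Gamma_n)>n^{-2}(\log n)^{-1}\quad\text{for infinitely many } n.$$

In particular, the uniform rate $n^{-r/d}$ fails for $r>2d$, already for $f(x)=e^{x_1}$.

*Proof.* We verify the hypothesis of Lemma 7. Fix $R,\eta,p,D$ as in Section 3.1. On some segment through $\Omega$ parallel to an axis, $f$ is not a polynomial of degree at most $D$, since otherwise Lagrange interpolation would make $f$ a polynomial. Restricting a network to this segment multiplies the parameter bound by at most $d$. We may thus assume $d=1$ and $f\notin\Pi_D$.

Suppose that $E_\infty(f,\psi+\nu;n,B)\le\epsilon$ for all nondecreasing admissible $\nu$. It suffices to prove

$$\operatorname{dist}_\infty(f,\Pi_D)\le\big(10+4\sup|\psi|/\eta\big)\,n^2\epsilon,\tag{15}$$

since this fails for $\epsilon=n^{-2}/\log n$ and large $n$, whatever the value of $B$.

**The perturbation.** Put $R'=R+2$. Choose $\delta\in(0,1)$ so small that $\psi$ is within $\epsilon/(nB)$ of $p$ on $[-R'-\delta,R'+\delta]$, and within $\epsilon/(nB)$ of a constant on each half-line $\pm t\ge R'-\delta$.

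Choose sets $Z_\pm$ of $2n$ points each, within distance $\delta$ of $\pm R'$, such that $Z=Z_+\cup Z_-$ is algebraically independent over $\mathbb Q$. Different ordered triples of distinct points of $Z$ then have different ratios $(z_3-z_1)/(z_2-z_1)$. Hence an invertible affine map other than the identity sends at most two points of $Z$ into $Z$.

Let $H_\Lambda(t)=1+(\log t)/\Lambda$ on $[e^{-\Lambda},1]$, extended by zero to the left and by one to the right. The function

$$\nu_\Lambda(t)=\frac\eta{2n}\sum_{z\in Z}H_\Lambda(t-z)-\eta$$

is admissible and nondecreasing.

For any affine functions $\ell_\Lambda$, a subsequence of $H_\Lambda\circ\ell_\Lambda$ converges almost everywhere, as $\Lambda\to\infty$, to a step function with at most one jump. Indeed, write $\ell_\Lambda=a_\Lambda\tilde\ell_\Lambda$ with $a_\Lambda\ge0$ and, along a subsequence, $\tilde\ell_\Lambda\to\tilde\ell\not\equiv0$. For $t>0$ we have $|H_\Lambda(at)-H_\Lambda(a)|\le|\log t|/\Lambda$. Along a further subsequence the limit is therefore $(\lim H_\Lambda(a_\Lambda))\,1_{\{\tilde\ell>0\}}$.

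**The limit network.** Choose networks with activation $\psi+\nu_\Lambda$, parameters bounded by $B$ and error at most $\epsilon$. Pass to a subsequence along which the parameters converge and the neurons converge almost everywhere. Merge the neurons that have the same non-constant limiting affine function $\ell_G$. The limit is

$$\bar g=\sum_Gc_G\Big(\psi\circ\ell_G+\frac\eta{2n}\sum_{z\in Z}1_{\{\ell_G>z\}}\Big)+S,\qquad\sum_G|c_G|\le nB .$$

The step function $S$ collects the constants and the neurons whose inner weight tends to zero. Each such neuron contributes at most one jump, because its limiting bias equals at most one point of $Z$.

We have $|f-\bar g|\le\epsilon$ almost everywhere, and $f$ is continuous. So every jump of $\bar g$ in $(-1,1)$ has size at most $2\epsilon$. There are at most $4n^2$ jumps. Hence the step function $\bar g-\sum_Gc_G\,\psi\circ\ell_G$ is within $8n^2\epsilon$ of a constant.

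Suppose that $\ell_G((-1,1))$ contains $Z_+$ or $Z_-$. Then the term of $G$ has at least $2n$ jump points in $(-1,1)$. Each of the at most $n-1$ other neurons shares at most two of them. One jump is therefore not shared, and $|c_G|\eta/(2n)\le2\epsilon$. Such groups contribute at most $4n^2\epsilon\sup|\psi|/\eta$ to $\sum_Gc_G\,\psi\circ\ell_G$.

For every other group, $\ell_G((-1,1))$ lies in $[-R'-\delta,R'+\delta]$ or in one of the half-lines $\pm t\ge R'-\delta$. By the choice of $\delta$, these groups together contribute a function within $\epsilon$ of $\Pi_D$. Adding the estimates gives (15). ∎
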